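# Two-Sided Error Estimates and Converse Results for Tikhonov-Regularization on Convex Sets with Regular Boundary

Claude

*Autonomous unpublished manuscript*

We study the error of the minimizer of $\|Tx-y\|^2+\alpha\|x\|^2$ on a closed convex set $C$ in Hilbert space. We assume either that the data are attainable and $C$ deviates at most quadratically from its tangent cone at the solution, or that $C$ is locally given by finitely many convex $C^{3,1}$ inequalities with a unique Lagrange multiplier. If an explicit quadratic functional is bounded below on a certain cone, we determine the error up to constant factors. This yields necessary and sufficient conditions for every rate $O(\alpha^\nu)$, $\frac12<\nu\le1$, with no lower bound on the curvature. For the rate $O(\alpha)$, a boundary of class $C^{1,1}$ (attainable data) or $C^{2,1}$ (non-attainable data) suffices, and neither class can be replaced by a lower Hölder class.

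## 1. INTRODUCTION

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces. Prior knowledge about the solution of an ill-posed equation $Tx=y$ is often expressed by a closed convex set $C\subset X$. One then seeks the element $x_0$ of least norm among the minimizers of $\|Tx-y\|$ on $C$, and approximates it by

$$x_\alpha:=\operatorname*{argmin}_{x\in C}\ \big(\|Tx-y\|^2+\alpha\|x\|^2\big),\qquad \alpha>0 .$$

We call the data *attainable* if $T^*(Tx_0-y)=0$.

The basic rate results are due to Neubauer [12] (cf. also [3, Section 5.4]). Let $P_C$ be the metric projector onto $C$. The condition $x_0\in R(P_CT^*)$ gives the rate $O(\alpha^{1/2})$, and $o(\alpha^{1/2})$ for attainable data. The main result [12, Theorem 5.6] gives the rate $O(\alpha)$ if

$$Px_0\in R(PT^*TP), \tag{1.1}$$

where $P$ projects onto the subspace parallel to a certain supporting hyperplane at $x_0$. That theorem needs several side conditions and an angle condition on the normals of $C$, which is verified there for $C^2$ boundaries with positive definite second derivative. An equivalence between (1.1) and the rate is obtained only for locally flat boundaries [12, Theorem 5.4].

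Chavent and Kunisch [2] and Ito and Jin [9] treated nonlinear operators, with source conditions derived from optimization theory. Variational source conditions and converse results for the rates up to $\alpha^{1/2}$ are found in [4, 5]. Grasmair [7] and Sprung and Hohage [14] derived higher rates for convex penalties from variational inequalities of higher order. In [7] such an inequality is deduced from a range condition if the penalty is twice differentiable at the solution, which excludes an active constraint. For box constraints in optimal control, necessary conditions were given in [16]. For curved sets we know of no earlier characterization of the norm rates above $\alpha^{1/2}$ comparable to the one for $C=X$ in [13].

In Section 2 we state our hypotheses. Condition $(H_1)$ concerns attainable data and bounds the curvature of $C$ from above at the single point $x_0$. Conditions $(H_2)$ and $(H_3)$ concern arbitrary data and finitely many convex constraints with a unique multiplier, the Lagrangian being of class $C^{2,1}$ and $C^{3,1}$, respectively. We then introduce a quadratic functional $q$ on a cone $K$, which is studied in Section 3. In Sections 4 and 5 we compare $x_\alpha-x_0$ with the regularized minimizers of $q$.

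The main result is Theorem 6.1. Under $(H_1)$ or $(H_3)$ it gives the exact order of the error whenever $q$ is bounded below on $K$, and it characterizes each rate $O(\alpha^\nu)$, $\frac12<\nu<1$. Under $(H_1)$ or $(H_2)$ it shows that

$$\|x_\alpha-x_0\|=O(\alpha)\iff q\text{ attains its minimum on }K .$$

In the attainable cases of [12, Theorem 5.6], condition (1.1) thus becomes necessary and sufficient for every $C^{1,1}$ boundary. For non-attainable data and a $C^{2,1}$ boundary, the correct condition is obtained by adding a curvature term to $T^*T$ in (1.1). The angle condition of [12] also admits some boundaries of infinite curvature. These are covered by Proposition 6.3, which contains [12, Theorem 5.6]. Section 7 shows that the curvature term, the threshold $\frac12$, and the smoothness required for the rate $O(\alpha)$ are all needed.

## 2. CONSTRAINED REGULARIZATION AND THE LINEARIZED PROBLEM

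We assume throughout that $x_0$ exists. The letter $c$ denotes positive constants independent of $\alpha$, and $a\asymp b$ means that $c^{-1}b\le a\le cb$ for all small $\alpha$. Put

$$e_\alpha:=x_\alpha-x_0,\qquad g:=T^*(Tx_0-y),\qquad n_\alpha:=T^*Te_\alpha+g+\alpha x_\alpha .$$

The attainable case $g=0$ is the case "$Ry=Qy$" of [12]. By [12, Section 2] we have $\|x_\alpha\|\le\|x_0\|$, $e_\alpha\to0$ for $\alpha\to0$, and

$$(g,h-x_0)\ge0,\qquad (n_\alpha,h-x_\alpha)\ge0\qquad\text{for all }h\in C. \tag{2.1}$$

If $g=0$ and $x_0\in R(P_CT^*)$, let $\bar u$ be the element of least norm with $P_CT^*\bar u=x_0$. Then $-Te_\alpha/\alpha\to\bar u$ by [12, (4.9)], and hence

$$n_\alpha/\alpha\to x_0-T^*\bar u . \tag{2.2}$$

Let $K_0$ be the tangent cone of $C$ at $x_0$, i.e., the closure of $\bigcup_{t>0}t(C-x_0)$, and let

$$K:=\{z\in K_0:(g,z)=0\},\qquad K^*:=\{n\in X:(n,z)\ge0\text{ for all }z\in K\}.$$

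A function is of class $C^{k,1}$ if its $k$th Fréchet derivative is Lipschitz continuous.

**DEFINITION 2.1.** Condition $(H_1)$ holds if $g=0$ and there is a $\kappa\ge0$ with

$$\operatorname{dist}(x_0+z,C)\le\kappa\|z\|^2\qquad\text{for all }z\in K .$$

For $k=2,3$, condition $(H_k)$ holds if there are an open ball $U$ centred at $0$ and convex functions $F_1,\dots,F_m\in C^{1,1}(U)$ with $F_i(0)=0$ such that:

(i) for $z\in U$, we have $x_0+z\in C$ if and only if $F_i(z)\le0$ for all $i$;

(ii) with $a_i:=\nabla F_i(0)$, exactly one $\lambda\in[0,\infty)^m$ satisfies $g+\sum\lambda_ia_i=0$;

(iii) $\sum\lambda_iF_i\in C^{k,1}(U)$.

*Remark 2.2.* Requirement (ii) holds if the $a_i$ are linearly independent. Some or all of the $\lambda_i$ may vanish. If $g=0$, then Slater's condition implies (ii) with $\lambda=0$, and (iii) is void.

It is enough to check $(H_1)$ for small $z$, since the distance is at most $\|z\|$. Its geometric part holds in each of the following cases.

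(a) $C$ coincides near $x_0$ with a cone with vertex $x_0$.

(b) $x_0\in\partial C$ lies in a closed ball of radius $r>0$ contained in $C$. Here $K_0$ is a half-space and $\kappa=1/(2r)$.

(c) $C$ is the cone of positive semidefinite operators in the space of self-adjoint Hilbert–Schmidt operators, and $x_0$ has finite rank. In block form with respect to $R(x_0)\oplus N(x_0)$, every $z\in K_0$ has $z_{22}\ge0$. For small $z$, adding $z_{21}((x_0)_{11}+z_{11})^{-1}z_{12}$ to this block moves $x_0+z$ into $C$.

For pointwise bounds in $L^2$ our hypotheses fail in general.

**DEFINITION 2.3.** Let $B:=T^*T$ if $g=0$, and $B:=T^*T+(\sum\lambda_iF_i)''(0)$ under $(H_2)$. We put

$$q(z):=(Bz,z)+2(x_0,z),\qquad w_\alpha:=\operatorname*{argmin}_{z\in K}\big(q(z)+\alpha\|z\|^2\big),\qquad z_\alpha:=\alpha w_\alpha ,$$

and call $z_\alpha$ the "linearized error."

Minimizing $q$ on $K$ is the usual auxiliary problem of sensitivity analysis (cf. [1]). That theory typically assumes a second-order sufficient condition, which is not available here: $q$ may be unbounded below, or bounded below without having a minimizer.

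## 3. CONVERGENCE RATES FOR THE LINEARIZED PROBLEM

The arguments of this section are of a standard kind. Let

$$\|z\|_\alpha^2:=(Bz,z)+\alpha\|z\|^2,\qquad \beta(\alpha):=-\inf_{z\in K}\big(q(z)+\alpha\|z\|^2\big).$$

As $\alpha\downarrow0$, $\beta(\alpha)$ increases to $\beta(0)\in[0,\infty]$. The element $z_\alpha\in K$ is characterized by

$$n_\alpha':=Bz_\alpha+\alpha z_\alpha+\alpha x_0\in K^*,\qquad (n_\alpha',z_\alpha)=0 . \tag{3.1}$$

It follows that

$$\|z_\alpha\|_\alpha=\alpha\beta(\alpha)^{1/2},\qquad -(x_0,z)\le\beta(\alpha)^{1/2}\|z\|_\alpha\quad\text{for all }z\in K. \tag{3.2}$$

For $0<s<\alpha$, inserting each minimizer into the other functional gives

$$(\alpha-s)\|w_\alpha\|^2\le\beta(s)-\beta(\alpha)\le(\alpha-s)\|w_s\|^2 .$$

Hence $\|w_\alpha\|$ is nonincreasing in $\alpha$, $\beta$ is locally Lipschitz on $(0,\infty)$, and

$$\beta(s)-\beta(\alpha)=\int_s^\alpha\|w_t\|^2\,dt,\qquad 0\le s<\alpha . \tag{3.3}$$

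If $q$ is bounded below on $K$, we define, in analogy with the distance functions of [8],

$$\Delta(r):=\inf\{q(z):z\in K,\ \|z\|\le r\}-\inf_Kq .$$

**PROPOSITION 3.1.** (a) *$q$ is bounded below on $K$ if and only if $x_0\in R(B^{1/2})+K^*$. In this case $\|z_\alpha\|=o(\alpha^{1/2})$.*

(b) *Let $\frac12<\nu<1$. Then $\|z_\alpha\|=O(\alpha^\nu)$ if and only if*

$$\inf_Kq>-\infty\quad\text{and}\quad\Delta(r)=O\big(r^{-(2\nu-1)/(1-\nu)}\big)\ \text{ for }r\to\infty. \tag{3.4}$$

(c) *$\|z_\alpha\|=O(\alpha)$ if and only if $q$ attains its minimum on $K$, i.e., if and only if*

$$x_0+Bv\in K^*\quad\text{and}\quad(x_0+Bv,v)=0\qquad\text{for some }v\in K. \tag{3.5}$$

*Proof.* (a) If $x_0-B^{1/2}u\in K^*$, then $q\ge-\|u\|^2$ on $K$. Conversely, let $\beta(0)<\infty$. By (3.3) and monotonicity,

$$\alpha\|w_\alpha\|^2\le\beta(0)-\beta(\alpha)\to0, \tag{3.6}$$

so that $\|z_\alpha\|=o(\alpha^{1/2})$. By (3.2), $B^{1/2}w_\alpha$ has a weak cluster point $-u$ for $\alpha\to0$. Dividing (3.1) by $\alpha$ and passing to the limit gives $x_0-B^{1/2}u\in K^*$.

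(b) If $\|w_\alpha\|\le c\alpha^{\nu-1}$, then (3.3) shows that $\beta(0)<\infty$ and

$$\Delta(c\alpha^{\nu-1})\le q(w_\alpha)+\beta(0)\le\beta(0)-\beta(\alpha)=O(\alpha^{2\nu-1}).$$

For the converse, use (3.6) and $\beta(0)-\beta(\alpha)\le\Delta(r)+\alpha r^2$ with $r=\alpha^{\nu-1}$.

(c) If $v$ minimizes $q$ on $K$, then $\|w_\alpha\|\le\|v\|$. If $w_\alpha$ is bounded, each weak cluster point for $\alpha\to0$ minimizes $q$ on $K$. Finally, (3.5) is the optimality condition for $v$. ■

*Remark 3.2.* The condition $x_0\in R(P_CT^*)$ says that, for some $u$, $(x_0-T^*u,z)\ge0$ on $K_0$. Since $B\ge T^*T$, it implies that $q$ is bounded below on $K$. For $g=0$ the two properties are equivalent, because $R(B^{1/2})=R(T^*)$.

## 4. ERROR ESTIMATES IN THE ATTAINABLE CASE

For attainable data the comparison of $e_\alpha$ and $z_\alpha$ holds for all $\alpha$, with explicit constants and without a source condition.

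**THEOREM 4.1.** *Let $g=0$, $\alpha>0$, and $N:=\|x_0\|+\|T\|\beta(\alpha)^{1/2}$.*

(a) *For every closed convex set $C$,*

$$\|e_\alpha-z_\alpha\|^2\le N\operatorname{dist}(x_0+z_\alpha,C).$$

(b) *If $(H_1)$ holds, then*

$$(2+4\kappa N)^{-1}\|z_\alpha\|\le\|e_\alpha\|\le(2+4\kappa N)\|z_\alpha\| .$$

*Proof.* Write $e=e_\alpha$ and $z=z_\alpha$. Both lie in $K=K_0$. By (2.1), $(n_\alpha,e)\le0$. With (3.2) this gives

$$\|e\|_\alpha^2\le-\alpha(x_0,e)\le\alpha\beta(\alpha)^{1/2}\|e\|_\alpha .$$

Therefore $\|n_\alpha\|\le\|T\|\,\|Te\|+\alpha\|x_\alpha\|\le\alpha N$. Testing (2.1) with $P_C(x_0+h)$, we obtain

$$(n_\alpha,e-h)\le\alpha N\operatorname{dist}(x_0+h,C)\qquad\text{for all }h\in X. \tag{4.1}$$

Moreover, (3.1) implies that

$$\alpha\|e-z\|^2\le\|e-z\|_\alpha^2=(n_\alpha-n_\alpha',e-z)\le(n_\alpha,e-z). \tag{4.2}$$

Taking $h=z$ in (4.1) proves (a).

For (b), take $h=e+tz\in K$ with $t>0$. Then

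$$-(n_\alpha,z)\le\alpha\kappa N\,t^{-1}(\|e\|+t\|z\|)^2 .$$

The infimum of the right-hand side over $t$ is $4\alpha\kappa N\|e\|\|z\|$. Since $(n_\alpha,e)\le0$, (4.2) yields $\|e-z\|^2\le4\kappa N\|e\|\|z\|$. Thus $\|e\|^2+\|z\|^2\le(2+4\kappa N)\|e\|\|z\|$, which implies both inequalities. ■

## 5. ERROR ESTIMATES FOR ARBITRARY DATA

In this section $(H_2)$ holds and $\alpha$ is small. If $g\ne0$, then $n_\alpha$ does not tend to zero, and the argument of Section 4 fails. We work instead with the convex Lagrangian

$$L(z):=\tfrac12\|Tz\|^2+(g,z)+\sum\lambda_iF_i(z)=\tfrac12\|Tz\|^2+\sum\lambda_ir_i(z),$$

where $r_i(z):=F_i(z)-(a_i,z)$. We have $\nabla L(0)=0$ and $L''(0)=B$. With $\eta(z):=\nabla L(z)-Bz$,

$$0\le r_i(z)\le c\|z\|^2,\qquad\|\nabla r_i(z)\|\le c\|z\|,\qquad\|\eta(z)\|\le c\|z\|^2\qquad(z\in U). \tag{5.1}$$

The last bound is too weak for rates slower than $O(\alpha)$. Convexity gives a better one, by the argument behind Glaeser's inequality for nonnegative functions [6].

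**LEMMA 5.1.** *Let $(H_3)$ hold and $\|z\|\le\alpha^{1/2}$. Then for all $h,k\in X$,*

$$|((L''(z)-B)h,k)|\le c\,\alpha^{-1/2}\|z\|\,\|h\|_\alpha\|k\|_\alpha, \tag{5.2}$$

$$|(\eta(z),k)|\le c\,\alpha^{-1/2}\|z\|\,\|z\|_\alpha\|k\|_\alpha. \tag{5.3}$$

*Proof.* For unit vectors $u,h$, the function $p(t):=(L''(tu)h,h)$ is nonnegative, and $p'$ has a Lipschitz constant independent of $u$ and $h$. Hence $0\le p(0)\pm tp'(0)+ct^2$. With $t=\alpha^{1/2}$ we get

$$|p'(0)|\le c\alpha^{-1/2}(p(0)+\alpha)=c\alpha^{-1/2}\|h\|_\alpha^2 .$$

For $0\le s\le\alpha^{1/2}$ it follows that

$$|p(s)-p(0)|\le s|p'(0)|+cs^2\le cs\alpha^{-1/2}\|h\|_\alpha^2 .$$

This is (5.2) for $k=h$. The general case follows by polarization with respect to $\|\cdot\|_\alpha$. Finally, (5.3) follows from $\eta(z)=\int_0^1(L''(tz)-B)z\,dt$. ■

For the rest of this section we write

$$e:=e_\alpha,\qquad z:=z_\alpha,\qquad d:=e-z,\qquad D:=\|d\|_\alpha,$$

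and we put $M:=\{\mu\in\mathbb R^m:\mu_i\ge0\text{ whenever }\lambda_i=0\}$.

**LEMMA 5.2.** *There are $\mu,\mu'\in M$, depending on $\alpha$, such that*

$$|\mu|\le c(\|\nabla L(e)\|+\alpha),\qquad|\mu'|\le c(\|z\|_\alpha+\alpha), \tag{5.4}$$

$$(\nabla L(e)-Bz,d)+\alpha\|d\|^2\le J:=\sum_i\big[(\mu_i-\mu_i')r_i(e)-\mu_i(\nabla r_i(e),d)\big]. \tag{5.5}$$

*Proof.* We use the uniqueness of $\lambda$ as in [11]. If $0\ne\mu\in M$ and $\sum\mu_ia_i=0$, then $\lambda+t\mu$ is a second multiplier for small $t>0$, which is excluded. By compactness and continuity,

$$|\mu|\le c\,\Big\|\sum\mu_i\nabla F_i(p)\Big\|\qquad\text{for all }\mu\in M\text{ and all }p\text{ near }0. \tag{5.6}$$

In particular, $0$ is not in the convex hull of the $\nabla F_i(p)$, so the Mangasarian–Fromovitz condition holds near $0$. Therefore $K_0=\{h:(a_i,h)\le0\text{ for all }i\}$, and $K$ consists of those $h\in K_0$ with $(a_i,h)=0$ whenever $\lambda_i>0$. By (3.1) and Farkas' lemma there is a $\mu'\in M$ with

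$$Bz+\alpha z+\alpha x_0+\sum\mu_i'a_i=0,\qquad\mu_i'(a_i,z)=0 . \tag{5.7}$$

Write a Kuhn–Tucker multiplier for $x_\alpha$ as $\lambda+\mu\ge0$. Then $\mu\in M$ and

$$\nabla L(e)+\alpha e+\alpha x_0+\sum\mu_i\nabla F_i(e)=0,\qquad(\lambda_i+\mu_i)F_i(e)=0 . \tag{5.8}$$

Now (5.4) follows from (5.6). In particular $\mu\to0$, so that $F_i(e)=0$ whenever $\lambda_i>0$. Consequently, for every $i$,

$$\mu_iF_i(e)=0,\qquad\mu_i'F_i(e)\le0,\qquad\mu_i(a_i,z)\le0 .$$

Since $(a_i,d)=F_i(e)-(a_i,z)-r_i(e)$, these relations and (5.7) give

$$(\mu_i'-\mu_i)(a_i,d)\le(\mu_i-\mu_i')r_i(e).$$

Subtracting the first equation of (5.7) from that of (5.8) and multiplying by $d$ proves (5.5). ■

We first bound the error from below.

**PROPOSITION 5.3.** *Let $(H_3)$ hold, or let $(H_2)$ hold and $\|e_\alpha\|=O(\alpha)$. Then for small $\alpha$,*

$$\|z_\alpha\|\le c\,\big(1+\beta(\alpha)^{1/2}\big)\|e_\alpha\| . \tag{5.9}$$

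*Proof.* Put $\theta:=\alpha^{-1/2}\|e\|$ and $S:=\alpha+\|z\|_\alpha$. By (3.2), the assertion is $\|z\|\le c\alpha^{-1/2}\theta S$.

Suppose first that $\theta\le1$. Since $\|e\|_\alpha\le S+D$, we have

$$|(\eta(e),d)|\le c\theta(S+D)D .$$

Under $(H_3)$ this follows from (5.3). In the other case it follows from $\|\eta(e)\|\|d\|\le c\alpha\|e\|\|d\|\le c\theta\alpha D$.

Next, $\|e\|\|d\|\le\theta D$ and $\|e\|^2\le\theta^2S$. By (5.1),

$$\|\nabla L(e)\|\le c\|e\|_\alpha+c\|e\|^2\le c(S+D),$$

so that $|\mu|+|\mu'|\le c(S+D)$. The left-hand side of (5.5) equals $D^2+(\eta(e),d)$. Hence

$$D^2\le c(S+D)(\theta D+\theta^2S)\le c\big(\theta D^2+2\theta SD+\theta^2S^2\big).$$

Thus there is a $\theta_0\in(0,1]$, independent of $\alpha$, such that $\theta\le\theta_0$ implies $D\le c\theta S$. In that case

$$\|z\|\le\|e\|+\alpha^{-1/2}D\le c\alpha^{-1/2}\theta S .$$

If $\theta>\theta_0$, we simply use $\|z\|\le\alpha^{-1/2}S\le\theta_0^{-1}\alpha^{-1/2}\theta S$. ■

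For the upper bound we do not know in advance that $e_\alpha$ lies in the ball where Lemma 5.1 applies. Convexity removes this difficulty.

**PROPOSITION 5.4.** *Let $(H_3)$ hold and $\beta(0)<\infty$, or let $(H_2)$ hold and $\|z_\alpha\|=O(\alpha)$. Then $\|e_\alpha\|\le c\|z_\alpha\|$ for small $\alpha$.*

*Proof.* By (3.3), $\beta(0)<\infty$ in both cases. Hence $\|z\|_\alpha\le c\alpha$ and $\sigma:=\alpha^{-1/2}\|z\|\to0$, and (5.1) gives $\|\nabla L(z)\|\le c\alpha$. Put

$$\bar B:=\int_0^1L''(z+td)\,dt,\qquad W:=(\bar Bd,d)+\alpha\|d\|^2 .$$

Then $\bar Bd=\nabla L(e)-\nabla L(z)$. Since $0\le\bar B\le cI$, we have $\|\bar Bd\|^2\le cW$. By (5.4),

$$|\mu|\le c(W^{1/2}+\alpha),\qquad|\mu'|\le c\alpha .$$

By convexity, the numbers

$$b_i:=r_i(z)-r_i(e)+(\nabla r_i(e),d),\qquad b_i':=r_i(e)-r_i(z)-(\nabla r_i(z),d)$$

are nonnegative, and $\sum\lambda_i(b_i+b_i')=(\bar Bd,d)-\|Td\|^2\le W$. In terms of them,

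$$J=\sum_i\big[(\mu_i-\mu_i')r_i(z)-\mu_i'(\nabla r_i(z),d)-\mu_ib_i-\mu_i'b_i'\big].$$

As $\mu,\mu'\in M$ tend to zero, we have $\mu_i,\mu_i'\ge-\lambda_i/2$ for small $\alpha$. Therefore

$$J\le\tfrac12W+c(W^{1/2}+\alpha)\|z\|^2+c\alpha\|z\|\|d\| .$$

The left-hand side of (5.5) equals $W+(\eta(z),d)$. Young's inequality and $\|z\|^2\le\alpha$ now yield

$$W\le4|(\eta(z),d)|+c\alpha\|z\|(\|z\|+\|d\|). \tag{5.10}$$

If $\|z\|=O(\alpha)$, then $\|\eta(z)\|\le c\alpha\|z\|$. Since $W\ge\alpha\|d\|^2$, (5.10) gives $\|d\|\le c\|z\|$, as required.

Now let $(H_3)$ hold and $D>0$. By (5.3) and (5.10),

$$W\le c(\sigma\alpha D+\sigma^2\alpha^2). \tag{5.11}$$

By (5.2) there is a $\theta_1\in(0,\frac12]$, independent of $\alpha$, such that

$$(L''(p)d,d)+\alpha\|d\|^2\ge\tfrac12D^2\qquad\text{whenever }\|p\|\le2\theta_1\alpha^{1/2}.$$

Once $\sigma\le\theta_1$, this applies to $p=z+td$ for $0\le t\le\min\{1,\theta_1\alpha/D\}$. For the remaining $t\in[0,1]$ the left-hand side is nonnegative. Integrating over $t$, we obtain

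$$W\ge\tfrac12\min\{D^2,\theta_1\alpha D\}.$$

If $D\ge\theta_1\alpha$, then (5.11) gives $\theta_1\le c(\sigma+\sigma^2/\theta_1)$, which is false for small $\alpha$. Hence $W\ge D^2/2$, and (5.11) gives $D\le c\sigma\alpha$. This implies $\|d\|\le c\|z\|$. ■

## 6. CONDITIONS FOR THE RATES $O(\alpha^\nu)$ AND $O(\alpha)$

The estimates of the last two sections lead to our main result.

**THEOREM 6.1.** *In* (a) *and* (b) *let $(H_1)$ or $(H_3)$ hold. In* (c) *and* (d) *let $(H_1)$ or $(H_2)$ hold.*

(a) *We have*

$$x_0\in R(B^{1/2})+K^*\iff\int_0^1\frac{\|x_\alpha-x_0\|^2}{\alpha^2}\,d\alpha<\infty .$$

*If these conditions hold, then*

$$\|x_\alpha-x_0\|\asymp\|z_\alpha\|, \tag{6.1}$$

*and in particular $\|x_\alpha-x_0\|=o(\alpha^{1/2})$.*

(b) *For $\frac12<\nu<1$, $\|x_\alpha-x_0\|=O(\alpha^\nu)$ if and only if* (3.4) *holds.*

(c) *$\|x_\alpha-x_0\|=O(\alpha)$ if and only if $q$ attains its minimum on $K$, i.e., if and only if* (3.5) *holds.*

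(d) *If $\|x_\alpha-x_0\|=o(\alpha)$, then $x_\alpha=x_0$ for all small $\alpha$.*

*Proof.* (a) By Proposition 3.1, the left-hand condition means $\beta(0)<\infty$. If it holds, (6.1) follows from Theorem 4.1(b) or from Propositions 5.3 and 5.4. The integral is then finite by (3.3), and the rate $o(\alpha^{1/2})$ follows from Proposition 3.1(a).

Conversely, let the integral be finite. By Theorem 4.1(b) or Proposition 5.3, estimate (5.9) holds on some interval $(0,\alpha_0]$. By (3.3),

$$-\beta'(\alpha)=\frac{\|z_\alpha\|^2}{\alpha^2}\le c\,(1+\beta(\alpha))\frac{\|e_\alpha\|^2}{\alpha^2}$$

almost everywhere on this interval. Hence

$$\log\frac{1+\beta(s)}{1+\beta(\alpha_0)}\le c\int_0^{\alpha_0}\frac{\|e_\alpha\|^2}{\alpha^2}\,d\alpha\qquad\text{for }0<s<\alpha_0,$$

and so $\beta(0)<\infty$.

(b) Each of the two statements implies one of the conditions in (a). The assertion follows from (6.1) and Proposition 3.1(b).

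(c) Let $\|e_\alpha\|=O(\alpha)$. Then (5.9) holds under either hypothesis, and the argument in (a) gives $\beta(0)<\infty$. Thus $\|z_\alpha\|\le c\|e_\alpha\|=O(\alpha)$. Conversely, if $\|z_\alpha\|=O(\alpha)$, then $\beta(0)<\infty$, and $\|e_\alpha\|\le c\|z_\alpha\|$ by Theorem 4.1(b) or Proposition 5.4. Now apply Proposition 3.1(c).

(d) By the proof of (c), relation (6.1) holds. Hence $\|w_\alpha\|\to0$ for $\alpha\to0$. Since $\|w_\alpha\|$ is nonincreasing in $\alpha$, it vanishes identically, and (6.1) gives the assertion. ■

By Remark 3.2, part (a) extends the rate $o(\alpha^{1/2})$ of [12, Theorem 4.2] to non-attainable data under $(H_3)$. Part (d) gives a counterpart of the saturation result [12, Theorem 5.2] for such data under $(H_2)$. For unconstrained problems, the sufficiency of a range condition on the derivative or Hessian for the rate $O(\alpha)$ is known (cf. [10, 15]).

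For a single constraint the conditions take a familiar form.

**COROLLARY 6.2.** *Near $x_0$, let $C$ be given by $F(x-x_0)\le0$, where $F$ is convex, $F(0)=0$, and $\nabla F(0)\ne0$. Let $P$ be the orthogonal projector onto $\nabla F(0)^\perp$. Consider the following two cases.*

(i) *$g=0$, $x_0\in R(P_CT^*)$, $x_0\ne T^*\bar u$, and $F\in C^{1,1}$. Put $\tilde B:=PT^*TP$.*

(ii) *$g\ne0$ and $F\in C^{2,1}$. Put*

$$\tilde B:=P\Big(T^*T+\frac{\|g\|}{\|\nabla F(0)\|}F''(0)\Big)P .$$

*In both cases,*

$$\|x_\alpha-x_0\|=O(\alpha)\iff Px_0\in R(\tilde B).$$

*Let $E_t$ be the spectral projector of $\tilde B$ for $[0,t]$, and in case* (ii) *let $F\in C^{3,1}$. Then for $\frac12<\nu<1$,*

$$\|x_\alpha-x_0\|=O(\alpha^\nu)\iff\|E_tPx_0\|=O(t^\nu)\ \text{ for }t\to0 .$$

*Proof.* In case (ii), $(H_2)$ holds, as does $(H_3)$ if $F\in C^{3,1}$. Moreover $K=R(P)$, and therefore

$$z_\alpha=-\alpha(\tilde B+\alpha I)^{-1}Px_0. \tag{6.2}$$

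In case (i), $(H_3)$ holds and $K$ is a half-space. Replace $C$ by $x_0+K$. This does not change $x_0$, because $(x_0,h)=(x_0-T^*\bar u,h)\ge0$ for $h\in K\cap N(T)$. It does not change $\bar u$, because both sets have the same normals at $x_0$. The regularized solution on $x_0+K$ is $x_0+z_\alpha$. By (2.2), $n_\alpha'\ne0$ for small $\alpha$. Now (3.1) shows that $z_\alpha\in R(P)$ and $Pn_\alpha'=0$, so (6.2) holds for small $\alpha$.

The element (6.2) is $O(\alpha)$ exactly if $Px_0\in R(\tilde B)$. For $0<\nu<1$, it is $O(\alpha^\nu)$ exactly if $\|E_tPx_0\|=O(t^\nu)$ (see [13]). Theorem 6.1 and Proposition 3.1 transfer these statements to $e_\alpha$. ■

If $F''(0)$ is positive definite in case (ii), then $\tilde B$ is invertible on $R(P)$, so the rate $O(\alpha)$ needs no source condition. The case $g=0$, $x_0=T^*\bar u$, which is not included in [12, Theorem 5.6], is covered by Theorem 6.1 itself.

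Next we give a sufficient condition that needs no smoothness. A unit vector $f$ is an inner normal at $x\in C$ if $(f,h-x)\ge0$ for all $h\in C$.

**PROPOSITION 6.3.** *Let either $n:=g\ne0$, or $g=0$, $x_0\in R(P_CT^*)$, and $n:=x_0-T^*\bar u\ne0$. Let $f_0:=n/\|n\|$, and let $P$ be the orthogonal projector onto $f_0^\perp$. Assume that there are $\gamma_1,\gamma_2\ge0$, with $\gamma_2=0$ if $g\ne0$, such that*

$$\|f-f_0\|\le\gamma_1\frac{(f_0-f,x-x_0)}{\|x-x_0\|}+\gamma_2\|x-x_0\| \tag{6.3}$$

*for all $x\in C\setminus\{x_0\}$ near $x_0$ and all inner normals $f$ at $x$ near $f_0$. Then* (1.1) *implies $\|x_\alpha-x_0\|=O(\alpha)$.*

*Proof.* By (1.1), $x_0+T^*Tv=\mu f_0$ for some $v\perp f_0$ and $\mu\in\mathbb R$.

If $g=0$, then $\mu=\|n\|$. Indeed, $u:=\bar u+Tv$ satisfies $T^*u=(\mu-\|n\|)f_0$. Hence $P_CT^*(\bar u+su)=x_0$ for small $|s|$, and the minimality of $\bar u$ gives $(\bar u,u)=0$. Also $(Tv,u)=(v,T^*u)=0$, so that $u=0$.

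Put $\ell:=\|n_\alpha\|$, $f:=n_\alpha/\ell$, and $\ell_0:=\|g\|+\alpha\mu$. From $n_\alpha\to g$ if $g\neq0$, and from (2.2) if $g=0$, we get $f\to f_0$ and $\ell/\ell_0\to1$. With $e=e_\alpha$,

$$\ell f-\ell_0f_0=T^*T(e-\alpha v)+\alpha e .$$

We multiply by $e-\alpha v$ and use $(f,e)\le0\le(f_0,e)$. For small $\alpha$ this gives

$$\alpha(e,e-\alpha v)\le-\tfrac12\ell\,(f_0-f,e)+\alpha\ell\|v\|\|f-f_0\| .$$

If $\|e\|>2\gamma_1\alpha\|v\|$, then by (6.3) the right-hand side is at most $\alpha\ell\gamma_2\|v\|\|e\|$. In that case $\|e\|\le(\alpha+\ell\gamma_2)\|v\|$, and $\ell\gamma_2=O(\alpha)$. ■

For $\gamma_2=0$, (6.3) is the angle condition [12, (5.2)]. Thus Proposition 6.3 contains [12, Theorem 5.6]. It also shows that the side conditions in case (i) of that theorem, and the stronger angle condition in its case (iv), can be omitted.

*Remark 6.4.* A data error of norm at most $\delta$ changes $x_\alpha$ by at most $\delta\alpha^{-1/2}$ [12, Theorem 2.5]. Hence each rate $O(\alpha^\nu)$ above gives the rate $O(\delta^{2\nu/(2\nu+1)})$ for $\alpha=\delta^{2/(2\nu+1)}$. Our converse statements concern exact data only.

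## 7. SHARPNESS OF THE ASSUMPTIONS

The first example shows that, for non-attainable data, (1.1) alone does not give the rate $O(\alpha)$, even on a quadric.

**EXAMPLE 7.1.** Let $X=\mathbb R\times\ell^2\times\ell^2$, $Y=\mathbb R\times\ell^2$, $T(t,p,s)=(t,p)$, $b=(1/k)_{k\ge1}$, and $\Lambda=\operatorname{diag}(1/k)$. Put $y=(-1,b)$ and

$$C=(0,b,0)+\{(t,p,s):t\ge\tfrac12\|p+\Lambda s\|^2\}.$$

Then $x_0=(0,b,0)$, $g=(1,0,0)$, $K=\{t=0\}$, and $(H_3)$ holds. Condition (1.1) holds because $x_0=PT^*TPx_0$. On $K$,

$$q=\|p+b\|^2+\|p+\Lambda s\|^2-\|b\|^2,$$

which is bounded below. The components of $w_\alpha$ satisfy

$$s_k=\frac1{1+\alpha+\alpha(2+\alpha)k^2},\qquad p_k=-\frac{1+s_k}{(2+\alpha)k}.$$

Hence $\|w_\alpha\|\asymp\alpha^{-1/4}$, and (6.1) gives $\|x_\alpha-x_0\|\asymp\alpha^{3/4}$.

The second example shows that (6.1) does not extend below the exponent $\frac12$.

**EXAMPLE 7.2.** Let $X=Y=\mathbb R\times L^2(0,1)$ and $T(t,p)=(t,Gp)$, where $(Gp)(\xi)=\xi^{1/2}p(\xi)$. For $0<\nu<\frac12$ put $b(\xi)=\xi^{\nu-1/2}$, and let

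$$x_0=(0,b),\qquad y=Tx_0,\qquad C=x_0+\{(t,p):t\ge\tfrac12\|p\|^2\}.$$

Then $(H_1)$ holds. Since $\|(G^2+sI)^{-1}b\|\asymp s^{\nu-1}$ for $s\to0$, the element $z_\alpha=(0,-\alpha(G^2+\alpha I)^{-1}b)$ has exact order $\alpha^\nu$.

For $e_\alpha=(t,p)$ the optimality conditions read

$$t=\tfrac12\|p\|^2,\qquad p=-\alpha(G^2+sI)^{-1}b,\qquad s=\alpha+(1+\alpha)t .$$

Thus $t\asymp\alpha^2s^{2\nu-2}$. For small $\alpha$ this excludes $t\le\alpha$, because $2\nu<1$. Hence $s\asymp t$, and

$$\|e_\alpha\|\asymp\alpha^{1/(3-2\nu)}=o(\|z_\alpha\|).$$

The exponent $1/(3-2\nu)$ can be arbitrarily close to $\frac12$.

The last example concerns the smoothness of the boundary.

**EXAMPLE 7.3.** Let $\frac12\le\nu<1$ and $\gamma:=2\nu-1$. The function $\rho(s,t):=(s^2+|t|^{2/\nu})^{1/2}$ is convex on $\mathbb R^2$ and of class $C^2$ off the origin. We say that $h$ has degree $k$ if $h(rs,r^\nu t)=r^kh(s,t)$ for all $r>0$. If such an $h$ is continuous off the origin, then $|h|\le c\rho^k$. Differentiation in $s$ lowers the degree by $1$, and differentiation in $t$ lowers it by $\nu$.

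Suppose that $h$ is $C^1$ off the origin and has degree $k\ge\gamma>0$. Then $|h_s|\le c|s|^{\gamma-1}$ and $|h_t|\le c|t|^{\gamma-1}$ for $\rho\le1$. Hence $h$ is Hölder continuous with exponent $\gamma$ near the origin.

In both parts below, $\varepsilon>0$ is small and fixed, $X=\mathbb R^3$, and

$$C=x_0+\{(s,t,u):\rho(s,t)\le1,\ u\ge\varphi(s,t)\},$$

where $\varphi$ is convex with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The Tikhonov functional will be increasing in $u\ge0$, so that $e_\alpha=(s,t,\varphi(s,t))$.

(a) *Attainable data.* Let $\nu>\frac12$ and

$$\varphi:=\rho^{2\nu}+t^2-\varepsilon\rho^\nu t .$$

This function has degree $2\nu$ and is of class $C^{1,\gamma}$. The Hessian of $\rho^{2\nu}$ is positive semidefinite, and its $ss$-entry is at least $2\nu\gamma\rho^{2\nu-2}$. Hence the Hessian of $\rho^{2\nu}+t^2$ is positive definite on the compact curve $\rho=1$. The same is true of $\varphi$ for small $\varepsilon$, and by scaling $\varphi$ is convex.

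Let $x_0=(-1,0,1)$, $Tx=x_1$, and $y=-1$. Then $x_0$ is the solution of least norm, $g=0$, and $q=s^2-2s+2u$ attains its minimum on $K=\{u\ge0\}$. For small $\alpha$ the optimality conditions are

$$(1+\alpha)s=\alpha-\alpha(1+\varphi)\varphi_s,\qquad t=-(1+\varphi)\varphi_t .$$

The first gives $s/\alpha\to1$. With $\omega:=t/s^\nu$, the second becomes $\omega=-(1+o(1))\varphi_t(1,\omega)$. Since $\varphi_t(1,0)=-\varepsilon$, $\omega$ stays away from zero. Therefore $\|e_\alpha\|\ge c\alpha^\nu$.

(b) *Non-attainable data.* Let

$$\varphi:=s^2+\psi,\qquad\psi:=\varepsilon\rho t^2-\varepsilon^2\rho^{1+\nu}t .$$

The function $\psi$ has degree $1+2\nu$. It is $C^3$ off the origin, because $t\,\partial_t^3|t|^{2/\nu}$ extends continuously to $t=0$. Its second derivatives have degrees $\gamma$, $\nu$, and $1$. Thus $\varphi\in C^{2,\gamma}$ if $\nu>\frac12$, and $\varphi\in C^{1,1}$ if $\nu=\frac12$. Since $(\rho t^2)_{tt}\ge2\rho$, for small $\varepsilon$ and $0<\rho\le1$ we have

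$$\varphi_{ss}\ge1,\qquad\varphi_{tt}\ge\varepsilon\rho,\qquad\varphi_{st}^2\le\varepsilon\rho,\qquad|\psi_s|\le\rho .$$

In particular, $\varphi$ is convex on $\{\rho\le1\}$.

Let $x_0=(-1,0,0)$, $Tx=(x_1,x_3)$, and $y=(-1,-1)$. Then $x_0$ is the least-squares solution of least norm in $C$, $x_0\in R(T^*)$, and $g=(0,0,1)$. For $\nu>\frac12$, the formula of Definition 2.3 gives $q=3s^2-2s$ on $K=\{u=0\}$, and this functional attains its minimum. With $\tau:=1+(1+\alpha)\varphi\to1$, the optimality conditions are

$$(1+\alpha)s+\tau(2s+\psi_s)=\alpha,\qquad\alpha t=-\tau\psi_t .$$

Suppose that $t=o(\alpha^\nu)$ along a sequence $\alpha\to0$. Then $|\psi_s|\le|s|+o(\alpha)$, and the first equation gives $s\asymp\alpha$. Hence

$$\psi_t(s,t)=s^{1+\nu}\psi_t(1,o(1))=-(\varepsilon^2+o(1))s^{1+\nu}.$$

The second equation now gives $t\asymp\alpha^\nu$, a contradiction. Therefore $\|e_\alpha\|\ge c\alpha^\nu$.

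Consequently, for every $\gamma\in(0,1)$, the criterion of Theorem 6.1(c) fails for some $C^{1,\gamma}$ boundary with attainable data, and for some $C^{2,\gamma}$ boundary with non-attainable data. Part (b) with $\nu=\frac12$ also shows that, for general $C$, the attainability assumption in the $o(\alpha^{1/2})$ statement of [12, Theorem 4.2] cannot be dropped. We do not know whether the class $C^{3,1}$ in Theorem 6.1(a), (b) is optimal.
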